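\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}

\title{Subgroup analysis via M-regression: which losses avoid splitting a unimodal population?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In subgroup analysis by pairwise fusion, the loss is usually chosen with outliers in mind. We show that it also decides whether the method invents subgroups. We study global minimizers and count the fitted groups that hold a fixed fraction of the sample. The sum of intercept and error is assumed to be independent of the covariates and to have a continuous positive density with finite mean. With the SCAD or MCP penalty and a check loss, such as the absolute deviation, the count is asymptotically at most the number of modes of this density, simultaneously for all values of the fusion parameter. Sparse high-dimensional covariates are allowed, under moment bounds and rate conditions on their penalty. Every other convex loss with a unique minimum at zero, including the squared and Huber losses, cuts a normal population into arbitrarily many such groups for a suitable variance and tuning. With the Lasso penalty and no covariates, every nonquadratic loss in this class splits some unimodal population.
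\end{abstract}

\section{Introduction}

A subgroup found in clinical data suggests that some patients should be treated differently. A method for finding subgroups should therefore leave a homogeneous population undivided. Since the error law is rarely known, a natural form of this requirement is that a unimodal population should not be split into several large groups \citep{MS91,RM17}.

Pairwise fusion gives each subject an intercept and penalizes all differences between intercepts. \citet{MH17} combine the squared loss with the SCAD \citep{FL01} and MCP \citep{Z10} penalties, and \citet{ZWZ19} use the absolute deviation. \citet{CF20} allow a general convex loss and select variables among high-dimensional covariates. Robust losses are also used by \citet{LST19} for convex clustering and by \citet{XLZ26} for censored data. The usual guarantee for concave fusion is that the oracle estimator is one of the local minimizers. Recovery by global minimizers of related criteria has been proved under separation conditions \citep{SST21,BBRM26}. Neither kind of result says what the criterion prefers when the subgroups overlap. The closest work on that question is by \citet{RM17}. For the squared loss with the Lasso penalty and no covariates, they find the limit of the solution path and prove that a unimodal population undergoes no large split.

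The framework of \citet{CF20} raises the question of which pairs of loss and penalty have this property. Their simulations hint that the loss matters even without outliers. With $n=1000$ and Gaussian errors, the squared loss reports about seven subgroups when there are two or three, while the robust losses report the right number. Those fits involve early stopping, K-means and a BIC, so they do not reveal the behavior of the criterion itself.

In this paper we answer the question for the convex losses and the three penalties that they consider, counting groups that hold a fixed fraction of the sample. For SCAD and MCP, the losses with the property are exactly the check losses of \citet{KB78}. For the Lasso, without covariates, they are exactly the quadratic losses. The Huber loss fails with all three penalties. For check losses we prove more: along the whole path, the number of large groups is asymptotically at most the number of modes. The covariates may be high-dimensional, provided that they are independent of the intercepts and errors and satisfy the conditions of Section~\ref{sec:asy}. We also give conditions under which the bound is attained. To our knowledge, the only previously known case of this classification is that of \citet{RM17}.

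Our limiting problem is a Lagrangian form of scalar quantization with a R\'enyi entropy constraint of order two. For absolute error, the high-rate distortion in that problem is known to be governed by the maximum of the density; see Theorem 3.1(iii) of \citet{KL11}, where the result is credited to Kreitmeier. We need instead the number of cells at every value of the multiplier. We obtain it by rewriting the problem as a weighted version of the excess mass of \citet{MS91}.

Section~\ref{sec:model} defines the estimator, and Section~\ref{sec:lim} describes the limiting problem and an algorithm. Section~\ref{sec:asy} states the results, and Section~\ref{sec:ex} applies them to normal mixtures. The proofs of Theorems~\ref{t:lim}--\ref{t:class} are in the Supplementary Material below.

\section{Model Setting}\label{sec:model}

We observe
\[
y_i=\mu_{0,i}+\bx_i^T\bb_0+\varepsilon_i,\qquad i=1,\dots,n,
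\]
where $\bb_0\in\mathbb R^p$ has $q$ nonzero entries. The intercepts are random, and $e_i=\mu_{0,i}+\varepsilon_i$ has density $f$. We write $F$ for both its law and its distribution function. We say that $f$ \emph{has $M$ modes} if the line divides into $2M$ intervals on which $f$ is alternately strictly increasing and strictly decreasing. It is \emph{unimodal} if $M=1$.

A \emph{loss} is a convex function $\rho:\mathbb R\to[0,\infty)$ that vanishes exactly at zero. A \emph{check loss} has the form
\[
\rho(t)=s_+\max(t,0)+s_-\max(-t,0),\qquad s_+,s_->0 .
\]
The $L_1$ loss has $s_+=s_-=1$. The estimator $(\hat\bmu,\hat\bb)$ of \citet{CF20} is a global minimizer of
\begin{equation}\label{e:obj}
\mathcal L_n(\bmu,\bb)=\frac1n\sum_{i=1}^n\rho(y_i-\mu_i-\bx_i^T\bb)+\sum_{i<j}P_{\lambda_1}(\mu_i-\mu_j)+\sum_{j=1}^pP_{\lambda_2}(\beta_j).
\end{equation}
Except in Theorem~\ref{t:class}, $P_\lambda$ is SCAD or MCP with a fixed shape parameter $\gamma$. We use only that it is even and continuous and satisfies
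\begin{equation}\label{e:pen}
\gamma_*\lambda^2\min\Big\{1,\frac{|t|}{\gamma\lambda}\Big\}\le P_\lambda(t)\le\gamma_*\lambda^2\,1\{t\ne0\},
\end{equation}
where $\gamma_*=(\gamma+1)/2$ for SCAD and $\gamma_*=\gamma/2$ for MCP. We index the fusion path by
\[
\tau=\gamma_*n^2\lambda_1^2 .
\]

A \emph{group} is a maximal set of subjects with equal $\hat\mu_i$. Let $\hat\pi_1\ge\hat\pi_2\ge\cdots$ be the group sizes divided by $n$, padded with zeros. Fusion may leave many tiny groups, so, like \citet{RM17}, we count only the large ones:
\[
\hat K_\eta=\#\{k:\hat\pi_k\ge\eta\},\qquad \eta>0 .
\]

\section{Limiting Problem and Algorithm}\label{sec:lim}

\subsection{Optimal families of intervals}

For a bounded interval $I$, with length $|I|$, put
\begin{equation}\label{e:V}
V(I)=\frac\tau2F(I)^2-\min_a\int_I\rho(t-a)\,dF(t).
\end{equation}
The first term is the penalty saved by fusing the subjects in $I$, and the second is the loss incurred. A \emph{family} is an at most countable, possibly empty, collection of disjoint bounded intervals of positive length. Let $\Gamma_\tau$ be the supremum of $\sum_IV(I)$ over families, and call a family \emph{optimal} if it attains $\Gamma_\tau$. Let $\Pi_\tau$ be the set of sequences obtained by listing the masses $F(I)$ of an optimal family in decreasing order, padded with zeros.

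\subsection{A dynamic program}\label{sec:dp}

The sample version of this problem can be solved by the recursion of \citet{F58}. Given a pilot estimate $\tilde\bb$, sort the values $y_i-\bx_i^T\tilde\bb$ as $r_1\le\dots\le r_n$. Set $B_0=0$ and
\begin{equation}\label{e:dp}
B_j=\max_{0\le i<j}\Big\{B_i+\frac\tau2\Big(\frac{j-i}{n}\Big)^2-\frac1n\min_a\sum_{l=i+1}^j\rho(r_l-a)\Big\}.
\end{equation}
Backtracking from $B_n$ partitions the sample into blocks. For a check loss the inner minimum is attained at a sample quantile. Cumulative sums then evaluate it in constant time, so the recursion takes $O(n^2)$ operations.

\section{Asymptotic Properties}\label{sec:asy}

The dimensions $p$ and $q$, the vector $\bb_0$ and the law of $\bx_i$ may depend on $n$. We assume the following.
\begin{enumerate}[({A}1)]
\item The pairs $(\bx_i,e_i)$ are independent and identically distributed, and $\bx_i$ is independent of $e_i$. The density $f$ is fixed, continuous, positive and bounded.
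\item $\max_j\E x_{1j}^2=O(1)$ and $\max_jn^{-1}\sum_ix_{ij}^2=O_p(1)$.
\item $\lambda_2$ lies in a deterministic interval $[\underline\lambda,\bar\lambda]$ with $\log(p+2)=o(n\underline\lambda^2)$ and $(q+1)\bar\lambda^2\to0$.
\end{enumerate}
Assumption (A1) lets the subgroups overlap to any degree. Assumption (A2) covers bounded covariates, and Gaussian ones with bounded second moments when $\log p=O(n)$. An interval as in (A3) exists whenever $(q+1)\log(p+2)=o(n)$. No eigenvalue or minimum signal condition is imposed. Probability statements about \eqref{e:obj} hold simultaneously for all $\lambda_2$ in (A3) and all global minimizers.

The first theorem identifies the limit for every loss.

\begin{thm}\label{t:lim}
Assume (A1)--(A3), and fix a loss and $\tau>0$.
\begin{enumerate}[(i)]
\item $\inf_{\pi\in\Pi_\tau}\sup_k|\hat\pi_k-\pi_k|\to0$ in probability.
\item If $\bx_i\sim N(\bm0,\bm\Sigma)$ and $\Gamma_\tau>0$, then $(\hat\bb-\bb_0)^T\bm\Sigma(\hat\bb-\bb_0)\to0$ in probability.
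\item If $n^{-1}\sum_i|\bx_i^T(\tilde\bb-\bb_0)|\to0$ in probability, then (i) also holds for the ranked block proportions produced by \eqref{e:dp}.
\end{enumerate}
\end{thm}

For a check loss the fusion parameter acts as a density level, namely
\begin{equation}\label{e:level}
\ell=\frac{s_+s_-}{(s_++s_-)\,\tau}.
\end{equation}
For the $L_1$ loss, $\ell=1/(2\tau)$.

\begin{thm}\label{t:check}
Assume (A1)--(A3). Suppose that $f$ has $M$ modes and a finite mean, and let $\rho$ be a check loss.
\begin{enumerate}[(i)]
\item For every $\eta>0$,
\[
P\big(\hat K_\eta\le M\ \text{for all }\lambda_1>0\big)\to1 .
\]
At a fixed $\tau$, the bound $M$ may be replaced by the number of connected components of $\{f>\ell\}$.
\item Let $z_1<\dots<z_N$. Let $\underline\ell$ be the supremum of $F(I)/|I|$ over compact intervals containing at least two of these points, with $\underline\ell=0$ if $N=1$. If $\tau$ is fixed and $\underline\ell<\ell<\min_kf(z_k)$, then $P(\hat K_\eta\ge N)\to1$ for all small enough $\eta>0$.
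\item If $M\ge2$, then the check loss, $\tau$ and $\eta>0$ can be chosen so that $P(\hat K_\eta\ge2)\to1$.
\end{enumerate}
\end{thm}

Part (i) covers any data-driven choice of $\lambda_1$, including a choice by BIC. Under the hypotheses of the theorem, (i) and (iii) show that $f$ is unimodal exactly when no check loss splits it. Other losses behave very differently.

\begin{thm}\label{t:other}
Assume (A1)--(A3), and let $\rho$ be a loss that is not a check loss.
\begin{enumerate}[(i)]
\item Let $f=R^{-1}f_0(\cdot/R)$. There are positive constants $R_0,c_0,\dots,c_3$, depending only on $\rho$ and $f_0$, such that for each fixed $R\ge R_0$ and $\tau=c_0R$,
\[
P\big(\hat K_{c_2/R}\ge c_1R\ \text{ and }\ \hat\pi_1\le c_3/R\big)\to1 .
\]
\item If $\rho$ is differentiable at zero, then for every $f$, every fixed $\tau>0$ and every $N$, there is $\eta>0$ with $P(\hat K_\eta\ge N)\to1$.
\end{enumerate}
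\end{thm}

Part (i) produces arbitrarily many groups of comparable size, for instance from a single normal population. Part (ii) applies to the squared and Huber losses without rescaling. The contrast has a simple source. Where the density is nearly constant, fusing an interval of length $d$ saves a penalty proportional to $d^2$. Only for a check loss is the cost also proportional to $d^2$. Any other loss gives the criterion a preferred group width for some values of $\tau$.

For the last result there are no covariates, and we also admit the Lasso penalty $P_\lambda(t)=\lambda|t|$. Call a pair of loss and penalty \emph{safe} if
\[
P\big(\hat K_\eta\le1\ \text{for all }\lambda_1>0\big)\to1
\]
for every $\eta>0$ and every continuous, positive, unimodal $f$ with finite mean.

\begin{thm}\label{t:class}
In the model without covariates, a loss is safe with SCAD or MCP if and only if it is a check loss. It is safe with the Lasso if and only if $\rho(t)=ct^2$ for some $c>0$.
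\end{thm}

The safety of the quadratic loss with the Lasso is due to \citet{RM17}. We prove the other three implications.

\section{Examples}\label{sec:ex}

Suppose that the intercepts take $K_0$ values $\alpha_k$ and that the errors are $N(0,\sigma^2)$ and independent of them. Then $e^{t^2/(2\sigma^2)}f'(t)$ is a sum of $K_0$ exponentials with affine coefficients. By Rolle's theorem it has at most $2K_0-1$ zeros, which gives the classical bound $M\le K_0$. Under (A1)--(A3), a check loss therefore yields at most $K_0$ large groups along the whole path, with probability tending to one.

Consider first two equally likely intercepts at distance $\Delta$. The density is unimodal if $\Delta\le2\sigma$, and otherwise it has two modes of equal height. In the latter case, taking $z_1,z_2$ to be the modes gives $\underline\ell<\max f=f(z_1)=f(z_2)$. Hence the $L_1$ path finds two large groups exactly when $\Delta>2\sigma$. No safe pair can have a smaller threshold.

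Next consider the Gaussian designs of \citet{CF20}. These have equal weights, centers spaced by $2$ and $\sigma=1/2$, and we allow any $K_0$. Take $z_k=\alpha_k$, so that $K_0f(z_k)\ge\sqrt{2/\pi}>0.79$. The function $K_0f$ is bounded by the $2$-periodic sum of the normal densities. That sum has integral one over a period, and its Fourier series bounds it by $\frac12+\sum_{k\ge1}e^{-\pi^2k^2/8}<0.8$. If $|I|=2j+t$ with an integer $j\ge1$ and $0\le t<2$, then
\[
K_0F(I)\le j+0.8t\le0.65\,|I| .
\]
Thus Theorem~\ref{t:check}(ii) applies to the $L_1$ loss with $\tau=0.7K_0$. For small $\eta$ we obtain $P(\hat K_\eta=K_0)\to1$, and $\hat\bb$ is consistent by Theorem~\ref{t:lim}(ii). This holds although the overlap makes exact recovery of the labels impossible.

\section{Conclusion}

The loss and the fusion penalty should be chosen together. Among the pairs considered here, protection against splitting a unimodal population requires the quadratic loss with the Lasso, or a check loss with SCAD or MCP. The Huber loss interpolates between these two losses and has neither guarantee.

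These results concern global minimizers and the recursion \eqref{e:dp}. They do not cover the local solutions returned by ADMM, and so they do not conflict with the good performance of the Huber loss in the simulations of \citet{CF20}. We have not obtained convergence rates or variable selection consistency. The case of intercepts that depend on the covariates also remains open.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write $\Pn$ for the sample average and $\PP$ for the expectation over a new observation. Let $W(h)$ be the length of the bounded interval $\{\rho\le h\}$, and note that $W(h)\to0$ as $h\to0$.

\section{Preliminary lemmas}

We first represent the limiting problem by an assignment rule with offsets, as is usual in entropy-constrained quantization \citep{CLG89}. A \emph{configuration} is a sequence $c=(\pi_k,a_k)_{k\ge1}$ with $\pi_1\ge\pi_2\ge\dots\ge0$, $\sum_k\pi_k\le1$ and $a_k\in[-\infty,\infty]$. With $\rho(\pm\infty)=\infty$, define
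\[
g_{\tau,c}(t)=\sup_k\{\tau\pi_k-\rho(t-a_k)\}_+,\qquad
\Phi_\tau(c)=\int g_{\tau,c}\,dF-\frac\tau2\sum_k\pi_k^2 .
\]
Configurations form a compact metrizable space in the product topology. Since $\pi_k\le1/k$, coordinatewise convergence of $\pi$ is uniform, and dropping the indices $k>N$ changes $\Phi_\tau$ by at most $2\tau/N$. The truncated functional is continuous by bounded convergence. Hence $\Phi_\tau(c)$ is jointly continuous in $(\tau,c)$.

Let $A_k$ be the set of $t$ at which $g_{\tau,c}(t)>0$ and $k$ is the first index attaining the supremum. These cells partition $\{g_{\tau,c}>0\}$, because $\pi_k\to0$. By convexity, $t\mapsto\rho(t-a)-\rho(t-a')$ is monotone for finite $a,a'$. So each $A_k$ is an intersection of intervals, and it is a bounded interval or empty. For any probability measure $G$, completing the square gives
\begin{equation}\label{e:id}
\int g_{\tau,c}\,dG-\frac\tau2\sum_k\pi_k^2
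=\sum_k\Big\{\frac\tau2G(A_k)^2-\int_{A_k}\rho(t-a_k)\,dG\Big\}-\frac\tau2\sum_k\{\pi_k-G(A_k)\}^2 .
\end{equation}

\begin{lem}\label{l:pop}
We have $\Gamma_\tau=\max_c\Phi_\tau(c)$, and $\Pi_\tau$ is the set of sequences $\pi$ belonging to maximizing configurations. In particular, $\Pi_\tau$ is nonempty and compact, and $\Gamma_\tau$ is continuous in $\tau$.
\end{lem}

\begin{proof}
Given a family $(I_k)$ ranked by mass, take $\pi_k=F(I_k)$ and let $a_k$ attain the minimum in \eqref{e:V}. Integrating $g_{\tau,c}\ge\tau\pi_k-\rho(\cdot-a_k)$ over each $I_k$ gives $\Phi_\tau(c)\ge\sum_kV(I_k)$. Conversely, \eqref{e:id} gives
\[
\Phi_\tau(c)\le\sum_kV(A_k)-\frac\tau2\sum_k\{\pi_k-F(A_k)\}^2
\]
for every $c$. So the two suprema agree. At a maximizing $c$ we must have $\pi_k=F(A_k)$, and the cells of positive mass form an optimal family.
\end{proof}

With SCAD or MCP, the minimum of \eqref{e:obj} is attained. Indeed, the residuals are bounded along a minimizing sequence. Pass to a subsequence along which they converge and every $\mu_i-\mu_j$ and $\beta_j$ converges in $[-\infty,\infty]$. The range of an affine map is closed, so some point realizes all the finite limits. At that point the remaining penalty terms are at most their limits, by \eqref{e:pen}.

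The next lemma shows that few fitted intercepts are close without being equal.

\begin{lem}\label{l:tie}
Let $(\hat\bmu,\hat\bb)$ minimize \eqref{e:obj}, and put $r_i=y_i-\bx_i^T\hat\bb$ and $b=\gamma\lambda_1$. Let $L$ be a Lipschitz constant of $\rho$ on the closed $b$-neighborhood of $\{\rho\le\tau\}$.
\begin{enumerate}[(i)]
\item $\rho(r_i-\hat\mu_i)\le\tau$ for every $i$.
\item If the values $\hat\mu_i$, $i\in S$, lie in an interval of length $b$ and are not all equal, then $|S|\le2Lbn/\tau=2L\gamma/\sqrt{\gamma_*\tau}$.
\item $\sum_{i<j}P_{\lambda_1}(\hat\mu_i-\hat\mu_j)\ge\frac\tau2\big(1-\sum_k\hat\pi_k^2\big)-2Lb$.
\end{enumerate}
\end{lem}

\begin{proof}
Each pair contributes at most $\tau/n^2$ to the penalty. Moving $\hat\mu_i$ to $r_i$ lowers the loss by $\rho(r_i-\hat\mu_i)/n$ and raises the penalty by at most $\tau/n$. This proves (i).

For (ii), let $D>0$ be the sum of $|\hat\mu_i-\hat\mu_j|$ over unordered pairs in $S$. Draw $j$ uniformly from $S$ and replace every $\hat\mu_i$, $i\in S$, by $\hat\mu_j$. The expected penalty between $S$ and its complement is unchanged. The penalty within $S$ vanishes, and by \eqref{e:pen} it was at least $\tau D/(n^2b)$. By (i), the expected loss rises by at most $2LD/(n|S|)$. Minimality gives (ii).

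By (ii), for each $i$ at most $2Lbn/\tau$ indices $j$ satisfy $0<\hat\mu_j-\hat\mu_i\le b$. Every other pair with unequal values contributes exactly $\tau/n^2$. There are $n^2(1-\sum_k\hat\pi_k^2)/2$ pairs with unequal values, and (iii) follows.
\end{proof}

\begin{lem}\label{l:ulln}
Assume (A1)--(A3) and fix $T>0$. Let $\mathcal B_n$ be the set of $\bb$ such that $\sum_jP_\lambda(\beta_j)\le T$ for some $\lambda\in[\underline\lambda,\bar\lambda]$. Then
\[
\delta_n=\sup_{\tau\le T,\ c,\ \bb\in\mathcal B_n}\big|(\Pn-\PP)g_{\tau,c}(y-\bx^T\bb)\big|\to0\quad\text{in probability.}
\]
\end{lem}

\begin{proof}
The functions $g_{\tau,c}$ have a common Lipschitz constant. Their total variation is at most $\sum_k2\tau\pi_k\le2T$. By (A3) there are integers $m=m_n$ with $m\underline\lambda^2\to\infty$ and $m\log(p+2)=o(n)$.

Split $\bb\in\mathcal B_n$ as $\bb'+\bb''$, where $\bb'$ keeps the coordinates larger than $\gamma\lambda$ in absolute value. By \eqref{e:pen}, for large $n$,
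\[
\|\bb'\|_0\le T/(\gamma_*\underline\lambda^2)\le m,\qquad \|\bb''\|_1\le T\gamma/(\gamma_*\underline\lambda).
\]
We use Maurey's sampling argument \citep{P81}. If $\bb''\ne\bm0$, draw $j$ with probability $|\beta''_j|/\|\bb''\|_1$ and multiply the $j$th unit vector by $\mathrm{sign}(\beta_j'')\|\bb''\|_1$. This random vector has mean $\bb''$. Averaging $m$ independent copies shows that some $m$-sparse $\bm v$ satisfies
\[
(\Pn+\PP)\{\bx^T(\bm v-\bb'')\}^2\le m^{-1}\|\bb''\|_1^2\max_j(\Pn+\PP)x_j^2 .
\]
The right side is $o_p(1)$ uniformly over $\mathcal B_n$, by (A2). By the Lipschitz bound, it suffices to prove the lemma with $\mathcal B_n$ replaced by the set of $2m$-sparse vectors.

Integration by parts bounds the new supremum by
\[
2T\sup_{\|\bb\|_0\le2m,\ t\in\mathbb R}\big|(\Pn-\PP)1\{y-\bx^T\bb\le t\}\big| .
\]
For a fixed support, these half-spaces have VC dimension at most $2m+2$. For a class of VC dimension $d$, the uniform deviation has expectation at most $C\sqrt{d/n}$, and it exceeds its expectation by $u$ with probability at most $e^{-2nu^2}$ \citep[Chapters 2--4]{DL01}. A union bound over at most $(p+1)^{2m}$ supports shows that the display is $O_p(\sqrt{m\log(p+2)/n})$.
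\end{proof}

\section{Proof of Theorem~\ref{t:lim}}

We work uniformly over $0<\tau\le T$. Comparison with $\mu_i=e_i$ and $\bb=\bb_0$ gives $\min\mathcal L_n\le T/2+q\gamma_*\bar\lambda^2$. So $\hat\bb$ and $\bb_0$ lie in $\mathcal B_n$ for large $n$.

Let $c$ maximize $\Phi_\tau$. Take $\bb=\bb_0$, put $\mu_i=a_k$ if $e_i\in A_k$, and put $\mu_i=e_i$ if $e_i$ is in no cell. Let $G$ be the empirical law of the $e_i$. The fusion penalty of this fit is at most $\frac\tau2\{1-\sum_kG(A_k)^2\}$. By \eqref{e:id},
\begin{equation}\label{e:up}
\min\mathcal L_n\le\frac\tau2-\Pn g_{\tau,c}(e)+\frac\tau2\sum_k\pi_k^2+q\gamma_*\bar\lambda^2
\le\frac\tau2-\Gamma_\tau+\delta_n+q\gamma_*\bar\lambda^2 .
\end{equation}

Now let $\hat c$ consist of the fitted proportions $\hat\pi_k$ and the corresponding intercepts. For a subject $i$ in the $k$th group, $\rho(r_i-\hat\mu_i)\ge\tau\hat\pi_k-g_{\tau,\hat c}(r_i)$. Hence
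\begin{equation}\label{e:low}
\frac1n\sum_i\rho(r_i-\hat\mu_i)\ge\tau\sum_k\hat\pi_k^2-\frac1n\sum_ig_{\tau,\hat c}(r_i).
\end{equation}
Let $\nu$ be the law of $\bx^T(\hat\bb-\bb_0)$ for a new $\bx$, with $\hat\bb$ held fixed. Let $\hat c+t$ denote $\hat c$ with all centers shifted by $t$. The independence in (A1) gives
\[
\PP g_{\tau,\hat c}(y-\bx^T\hat\bb)=\iint g_{\tau,\hat c+t}\,dF\,d\nu(t).
\]
Together with \eqref{e:low} and Lemma~\ref{l:tie}(iii), this yields
\[
\min\mathcal L_n\ge\frac\tau2-\int\Phi_\tau(\hat c+t)\,d\nu(t)-\delta_n-2Lb .
\]
Here $Lb=O(1/n)$ uniformly over $\tau\le T$. Comparing with \eqref{e:up}, we obtain
\begin{equation}\label{e:key}
\int\{\Gamma_\tau-\Phi_\tau(\hat c+t)\}\,d\nu(t)\le\epsilon_n,
\end{equation}
where $\epsilon_n=o_p(1)$ does not depend on $\tau\le T$, on $\lambda_2$ or on the minimizer. The integrand is nonnegative.

\emph{Part (i).} By \eqref{e:key}, some translate of $\hat c$ is within $\epsilon_n$ of maximizing $\Phi_\tau$. Translation does not change the proportions. Continuity, compactness and Lemma~\ref{l:pop} now give (i).

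\emph{Part (ii).} Let $E=\{t:\Phi_\tau(\hat c+t)\ge\Gamma_\tau/2\}$. By \eqref{e:key}, $\nu(E)\ge1-2\epsilon_n/\Gamma_\tau$. By Fubini's theorem, the Lebesgue measure of $E$ satisfies
\[
\frac{\Gamma_\tau}{2}|E|\le\int g_{\tau,\hat c}(t)\,dt\le\tau W(\tau).
\]
Here $\nu=N(0,\omega^2)$ with $\omega^2=(\hat\bb-\bb_0)^T\bm\Sigma(\hat\bb-\bb_0)$. So $\nu(E)\le P\{\omega|Z|\le\tau W(\tau)/\Gamma_\tau\}$, where the probability is over a standard normal $Z$. This bound can approach one only if $\omega\to0$.

\emph{Part (iii).} Let $r_i$ now be the pilot residuals. The Lipschitz and total variation bounds and the Glivenko--Cantelli theorem give $\sup_c|n^{-1}\sum_ig_{\tau,c}(r_i)-\int g_{\tau,c}\,dF|=o_p(1)$. The cells of a maximizing configuration, together with singletons, partition the ordered residuals into blocks. So \eqref{e:id} gives $B_n\ge\Gamma_\tau-o_p(1)$. Inequality \eqref{e:low}, applied to the computed blocks and their centers, gives $B_n\le\Phi_\tau(\hat c)+o_p(1)$. We conclude as in (i). \qed

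\section{Proof of Theorem~\ref{t:check}}

Put $\theta=s_+/(s_++s_-)$ and $w=f/\ell-1$. Let $I$ be a bounded interval whose endpoints are mapped by $F$ to $u<v$. Its \emph{center} is $F^{-1}\{u+\theta(v-u)\}$. Let $I^-$ and $I^+$ be the open parts of $I$ to the left and right of the center.

\begin{lem}\label{l:mode}
Let $\rho$ be a check loss, and let $f$ be continuous and positive with $M$ modes. Every optimal family has the following properties.
\begin{enumerate}[(i)]
\item Each member $I$ satisfies $F(I^\pm)\ge\ell|I^\pm|$.
\item The number of members is at most the number of components of $\{f>\ell\}$, and hence at most $M$.
\item Every point of $\{f>\ell\}$ lies in the closure of a member.
\end{enumerate}
\end{lem}

\begin{proof}
Define the tent function
\[
H_{u,v}(z)=\big[\min\{s_-(z-u),\,s_+(v-z)\}\big]_+ ,
\]
which peaks at $u+\theta(v-u)$. For $a$ in the closure of $I$, Fubini's theorem gives
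\[
\int_I\rho(t-a)\,dF(t)=\int_{I\cap\{t<a\}}s_-\{F(t)-u\}\,dt+\int_{I\cap\{t>a\}}s_+\{v-F(t)\}\,dt .
\]
This is smallest at the center, where it equals $\int H_{u,v}(F(t))\,dt$. Also $\int H_{u,v}(z)\,dz=\ell\tau(v-u)^2/2$, by \eqref{e:level}. Therefore
\begin{equation}\label{e:tent}
V(I)=\int H_{u,v}(F(t))\,w(t)\,dt .
\end{equation}

(i) Shrinking a member cannot increase $V$. By dominated convergence, the left derivative of \eqref{e:tent} in $v$ is $s_+\int_{I^+}w$. Hence $\int_{I^+}w\ge0$. Increasing $u$ gives $\int_{I^-}w\ge0$ in the same way.

(ii) The function $w$ has finitely many zeros, so by (i) each $I^+$ meets $\{w>0\}$. Assign to $I$ the leftmost component of $\{w>0\}$ that meets $I^+$. We show that this assignment is injective.

Suppose that $I$ lies to the left of $I'$ and that both receive the component $J$. Let $t_0=\inf(J\cap I^+)$. Then $w\le0$ on the part of $I^+$ to the left of $t_0$, and $w>0$ between $t_0$ and the center of $I'$. Replace $I$, $I'$ and all members between them by the convex hull of $I\cup I'$. Let $u<v\le u'<v'$ be the images under $F$ of the endpoints of $I$ and $I'$. By \eqref{e:tent}, the total value changes by $\int Dw$, where $D$ is $H_{u,v'}\circ F$ minus the corresponding functions for the removed members.

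The removed tents lie below the new one and are positive on disjoint sets, so $D\ge0$. From the formula for $H$, the function $D$ vanishes outside the interval between the two centers, and it is strictly positive on $I'^-$. On $I^+$ we have $D=H_{u,v'}\circ F-s_+(v-F)$. This is nondecreasing, because every slope of $H_{u,v'}$ is at least $-s_+$. Thus $\{D-D(t_0)\}w\ge0$ on $I^+$, and
\[
\int Dw\ \ge\ D(t_0)\int_{I^+}w+\int_{I'^-}Dw\ >\ 0 .
\]
This contradicts optimality.

(iii) The family is finite by (ii). If a point of $\{f>\ell\}$ lay in no closure, a short interval around it could be added. That interval has $V>0$ by \eqref{e:tent}.
\end{proof}

\emph{Proof of Theorem~\ref{t:check}(i).} The assertion for fixed $\tau$ follows from Lemma~\ref{l:mode}(ii) and Theorem~\ref{t:lim}(i). For the uniform assertion, choose $\tau_1>0$ with $2\|f\|_\infty W(2\tau_1)<\eta$. Then choose $T\ge2\tau_1$ with $T\eta^2>\E\rho(e_1)+1$. We treat three ranges of $\tau$.

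Suppose that $\tau\le\tau_1$. Let $\hat a$ be the intercept of the largest group, and put $g=\{2\tau_1-\rho(\cdot-\hat a)\}_+$. By Lemma~\ref{l:tie}(i), $g(r_i)\ge\tau_1$ throughout that group. Since $y-\bx^T\bb$ has a density bounded by $\|f\|_\infty$ for every $\bb$, Lemma~\ref{l:ulln} gives
\[
\tau_1\hat\pi_1\le2\tau_1\|f\|_\infty W(2\tau_1)+\delta_n .
\]
So $\hat K_\eta=0$ on this range with probability tending to one.

Suppose that $\tau_1\le\tau\le T$. The pairs $(\tau,c)$ with $\tau$ in this range and $\pi_{M+1}\ge\eta$ form a compact set. On it, $\Gamma_\tau-\Phi_\tau(c)$ is continuous, and it is positive by Lemmas~\ref{l:pop} and \ref{l:mode}(ii). It is therefore bounded away from zero. By \eqref{e:key}, $\hat K_\eta\le M$ on this range with probability tending to one.

Suppose that $\tau>T$. In Lemma~\ref{l:tie} we may take $L=\max(s_+,s_-)$, so the bound in its part (ii) is at most a constant. For large $n$, two groups of proportion at least $\eta$ must then be more than $b$ apart. This forces $\min\mathcal L_n\ge T\eta^2$. But $\mathcal L_n(\bm0,\bb_0)\le\Pn\rho(e)+q\gamma_*\bar\lambda^2$, which tends to $\E\rho(e_1)$ in probability. So $\hat K_\eta\le1$ on this range with probability tending to one. \qed

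\medskip
For the remaining parts we use the following consequence of Theorem~\ref{t:lim}(i) and the compactness of $\Pi_\tau$:
\begin{equation}\label{e:cons}
\begin{gathered}
\text{if every optimal family has at least $N$ members,}\\
\text{then }P(\hat K_\eta\ge N)\to1\text{ for all small enough }\eta>0 .
\end{gathered}
\end{equation}

\emph{Proof of Theorem~\ref{t:check}(ii).} By Lemma~\ref{l:mode}(iii), each $z_k$ lies in the closure of a member. By Lemma~\ref{l:mode}(i), each member has $F(I)/|I|\ge\ell>\underline\ell$, so its closure contains at most one $z_k$. Apply \eqref{e:cons}. \qed

\medskip
\emph{Proof of Theorem~\ref{t:check}(iii).} After a reflection if necessary, some global maximizer $z$ of $f$ has another mode to its right. Let $d$ be the first local minimum to the right of $z$. Let $z'>d$ maximize $f$ on $[d,\infty)$, and put $\ell_0=f(z')$. Choose a check loss with $1-\theta<F([d,z'])$, and put $\pi_*=(1-\theta)F([z,z'])$.

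Since $f<\ell_0$ almost everywhere on $[d,\infty)$, there is $\epsilon>0$ such that $\int_A(1/f-1/\ell_0)\,dF\ge\epsilon$ for every interval $A\subset[d,\infty)$ with $F(A)\ge\pi_*$. Such an interval satisfies $|A|/F(A)\ge1/\ell_0+\epsilon$. Choose $\tau$ so that $1/\ell_0<1/\ell<1/\ell_0+\epsilon$.

By Lemma~\ref{l:mode}(iii), $z$ and $z'$ lie in closures of members. Suppose that both lie in the closure of one member $I$. Then $\pi_*\le F(I^+)<F([d,z'])$, so $I^+\subset[d,\infty)$. Hence $|I^+|/F(I^+)>1/\ell$, which contradicts Lemma~\ref{l:mode}(i). Every optimal family thus has at least two members, and \eqref{e:cons} applies. \qed

\section{Proof of Theorem~\ref{t:other}}

\emph{Part (i).} Write $W=W_++W_-$, where $W_\pm$ is the inverse of $t\mapsto\rho(\pm t)$ on $[0,\infty)$. Both summands are concave and vanish at zero, so $W^{-1}$ is convex and vanishes at zero. The integral of $\rho$ over its sublevel interval of length $d$ is
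\[
C(d)=\int_0^dW^{-1}(s)\,ds .
\]
The ratio $C(d)/d^2=\int_0^1d^{-1}W^{-1}(sd)\,ds$ is nondecreasing in $d$. If it were constant, $W$ would be linear. Its two concave summands would then be linear, and $\rho$ would be a check loss. So there are $0<d_0<d_1$ and $\xi$ with
\[
C(d_0)/d_0^2<\xi<C(d_1)/d_1^2 .
\]
Put $f_*=\sup f_0$ and $\tau=2\xi R/f_*$.

Among measures with a given mass and density at most $f_*/R$, the integral of $\rho(\cdot-a)$ is minimized by filling a sublevel interval. An interval $I$ of mass $f_*d/R$ therefore satisfies
\[
V(I)\le\frac{f_*}{R}\{\xi d^2-C(d)\},
\]
and this is negative if $d\ge d_1$. Members of an optimal family have $V\ge0$. Each of them thus has
\begin{equation}\label{e:small}
F(I)<f_*d_1/R,\qquad V(I)\le f_*\xi d_1^2/R .
\end{equation}

Choose $\epsilon\in(0,1)$ with $\delta=\xi(1-\epsilon)^2d_0^2-C(d_0)>0$, and a nondegenerate interval $J$ on which $f_0\ge(1-\epsilon)f_*$. Every interval of length $d_0$ inside $RJ$ has $V\ge f_*\delta/R$. For large $R$ there are at least $R|J|/(2d_0)$ disjoint such intervals. Hence
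\[
\Gamma_\tau\ge\Gamma_*:=f_*\delta|J|/(2d_0).
\]
Put $c_*=f_*\Gamma_*/(2\xi)$. The members of mass at most $c_*/R$ contribute at most $\tau c_*/(2R)=\Gamma_*/2$ in total. By \eqref{e:small}, every optimal family has at least $\Gamma_*R/(2f_*\xi d_1^2)$ members of mass above $c_*/R$. Theorem~\ref{t:lim}(i) now gives the claim with $c_2=c_*/2$ and $c_3=2f_*d_1$.

\emph{Part (ii).} Here $\rho(t)=o(|t|)$ at zero. An interval of length $d$ centered at a point $t$ has $V=\tau f(t)^2d^2/2+o(d^2)$, which is positive for small $d$. Any finite family can be improved by adding such an interval outside its bounded union. So every optimal family is infinite. Statement \eqref{e:cons} holds for every loss and completes the proof. \qed

\section{Proof of Theorem~\ref{t:class}}

The assertion for SCAD and MCP follows from Theorem~\ref{t:check}(i), and from Theorem~\ref{t:other}(i) with a normal $f_0$.

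For the quadratic loss with the Lasso, \citet[Propositions 1 and 2]{RM17} show that the path is obtained by successive splits of the ordered sample. Define the size of a split as the smaller of the probabilities of its two parts. Their Corollary 1 states that, for a continuous unimodal density with finite mean, the maximum size of a split tends to zero almost surely. By the Glivenko--Cantelli theorem, two groups of proportion at least $\eta$ would require a split of size at least $\eta-o(1)$. So this pair is safe.

Now let $\rho$ be nonquadratic and use the Lasso with $\lambda_1=\Lambda/n^2$. We construct $f$ and $\Lambda$ for which every minimizer eventually has two large groups. We specify $f$ through $Q=F^{-1}$. It suffices that $Q$ be integrable and map $(0,1)$ onto $\mathbb R$, and that $Q'$ be continuous, positive, and strictly decreasing and then strictly increasing. A derivative of this shape on a compact subinterval can always be extended to $(0,1)$, with arbitrarily fast growth just outside the subinterval. We work on the almost sure event that the sample quantiles converge to $Q$ locally uniformly.

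\medskip
\emph{Optimality conditions.} Order the data as $e_1<\dots<e_n$. By convexity, sorting a minimizer does not increase the loss. It changes neither the penalty nor the group sizes, so we may assume that $\hat\mu_1\le\dots\le\hat\mu_n$. On ordered vectors,
\[
n\mathcal L_n=\sum_i\{\rho(e_i-\mu_i)+\zeta_i\mu_i\},\qquad \zeta_i=\Lambda(2i-n-1)/n .
\]
Put $\zeta(u)=\Lambda(2u-1)$. Let $\psi$ and $\psi_-$ be the right and left derivatives of $\rho$. An initial segment of a group can be lowered slightly, and a final segment can be raised. Hence
\begin{align}
\sum_{i\in S}\{\psi(e_i-\hat\mu_i)-\zeta_i\}&\ge0\quad\text{for every initial segment $S$ of a group},\label{e:k1}\\
\sum_{i\in S}\{\psi_-(e_i-\hat\mu_i)-\zeta_i\}&\le0\quad\text{for every final segment $S$ of a group}.\label{e:k2}
\end{align}
Below, $B$ denotes a sufficiently large constant that does not depend on $f$. If $\psi$ is unbounded below, then \eqref{e:k1} for the first index of each group gives $\hat\mu_i\le e_i+B$ for all $i$. If $\psi$ is unbounded above, then likewise $\hat\mu_i\ge e_i-B$.

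\medskip
\emph{A condition for a large group.} Let $\mathcal D$ be the set of points where the monotone function $\psi$ has a finite derivative. Its complement is null. Suppose that
\begin{equation}\label{e:flat}
t_0\in\mathcal D,\qquad u_0\in(0,1),\qquad \zeta(u_0)=\psi(t_0),\qquad Q'(u_0)\psi'(t_0)<2\Lambda .
\end{equation}
We claim that, for some $\eta>0$ and all large $n$, the indices with $|i/n-u_0|\le\eta$ lie in one group. We call it the group at $u_0$.

If not, then along a subsequence there are indices $k$ with $k/n\to u_0$ and $\hat\mu_k<\hat\mu_{k+1}$. Put $m=Q(u_0)-t_0$ and $h(u)=\psi(Q(u)-m)-\zeta(u)$. We have $h(u_0)=0$ and $h'(u_0)<0$. So for small $\epsilon$, $h$ is positive on $[u_0-\epsilon,u_0)$ and negative on $(u_0,u_0+\epsilon]$.

Suppose that $\hat\mu_k\le m$ infinitely often. The indices from $n(u_0-\epsilon)$ to $k$ form a union of final segments with values at most $m$. By \eqref{e:k2}, the sum of $\psi_-(e_i-m)-\zeta_i$ over them is nonpositive. Since $\psi$ has countably many jumps and $Q$ is strictly increasing, bounded convergence gives $\int_{u_0-\epsilon}^{u_0}h\le0$, a contradiction. Otherwise $\hat\mu_k>m$ eventually, and \eqref{e:k1} gives $\int_{u_0}^{u_0+\epsilon}h\ge0$ in the same way. This proves the claim.

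\medskip
\emph{Case 1: $\psi$ is unbounded above and below.} There are $t_1<t_2$ in $\mathcal D$ such that
\begin{equation}\label{e:chord}
\varsigma:=\frac{\psi(t_2)-\psi(t_1)}{t_2-t_1}>\varsigma_0:=\min\{\psi'(t_1),\psi'(t_2)\}.
\end{equation}
To see this, suppose not, and take $t_1<t<t_2$ in $\mathcal D$. The chord slopes over $[t_1,t]$ and $[t,t_2]$ are both at most $\psi'(t)$, so $\psi'\ge\varsigma$ almost everywhere on $[t_1,t_2]$. The increments of a nondecreasing function dominate the integral of its derivative. Thus $\psi(t)-\varsigma t$ is nondecreasing on $[t_1,t_2]$ with equal end values, and so it is constant. Then $\psi$ is affine on $\mathbb R$ and $\rho$ is quadratic, contrary to assumption.

Take $\Lambda>\max_j|\psi(t_j)|$, and define $u_1<u_2$ by $\zeta(u_j)=\psi(t_j)$. Choose $Q'$ on $[u_1,u_2]$ of the required shape with $Q'(u_j)<2\Lambda/\psi'(t_j)$, where $1/0=\infty$. By \eqref{e:flat}, there are large groups at $u_1$ and $u_2$. It remains to make them distinct. We may keep $Q'$ close to the larger of the two bounds, except near the other endpoint. In this way $Q(u_2)-Q(u_1)$ can be made to exceed any number below
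\[
2\Lambda(u_2-u_1)/\varsigma_0=(t_2-t_1)\,\varsigma/\varsigma_0 .
\]
If $\varsigma_0=0$, make it exceed $2B$. The groups are then distinct, since $|\hat\mu_i-e_i|\le B$.

If $\varsigma_0>0$, put $m_j=Q(u_j)-t_j$. By \eqref{e:chord} we can arrange that $m_2-m_1=3d$ with $d>0$. Since $\psi'(t_1)>0$, there is $\epsilon\in(0,u_1/2)$ with $\psi(t_1-d)<\zeta(u_1-2\epsilon)$. Extend $Q$ to the left so that $Q(u_1-\epsilon)+B\le m_1$. Let $i$ be the first index of the group at $u_1$. If $i\le n(u_1-\epsilon)$, then $\hat\mu_i\le m_1+o(1)$. Otherwise \eqref{e:k1} gives $\psi(e_i-\hat\mu_i)\ge\zeta_i>\psi(t_1-d)$ for large $n$, and so
\[
\hat\mu_i<e_i-t_1+d\le m_1+d+o(1).
\]
The mirror construction on the right makes the value of the group at $u_2$ at least $m_2-d-o(1)$. The two groups are distinct.

\medskip
\emph{Case 2: $\psi$ is bounded on at least one side.} After a reflection, $s_+:=\sup\psi<\infty$. Put $s_-:=-\inf\psi\in(0,\infty]$. The last $k$ of the $\zeta_i$ sum to $\Lambda k(n-k)/n$. So \eqref{e:k1}, applied to the whole top group, shows that this group has proportion at least $1-s_+/\Lambda$. If it contains the index $i=\lceil nu\rceil$, then \eqref{e:k2} gives $\psi_-(e_i-\hat\mu_n)\le\Lambda u$. For fixed $u<s_+/\Lambda$ it follows that
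\begin{equation}\label{e:top}
\hat\mu_n\ge Q(u)-B-o(1)\quad\text{whenever the top group contains }\lceil nu\rceil .
\end{equation}

If $s_-<\infty$, take
\[
\max(s_+,s_-)<\Lambda<s_++s_-,\qquad 1-s_-/\Lambda<u_1<u_2<s_+/\Lambda .
\]
The top group is large, and by symmetry so is the bottom group. If they coincide for infinitely many $n$, then \eqref{e:top} and its mirror image give $Q(u_2)-B\le Q(u_1)+B$. Any admissible $Q$ with $Q(u_2)-Q(u_1)>2B$ excludes this.

If $s_-=\infty$, take $t_1\in\mathcal D$ with $\psi(t_1)<0$, and put
\[
\Lambda=s_+-\psi(t_1),\qquad u_1=s_+/(2\Lambda),\qquad u_2=3u_1/2 .
\]
Then $\Lambda>s_+$, $\zeta(u_1)=\psi(t_1)$ and $u_2<s_+/\Lambda$. Choose $Q$ with $Q'(u_1)\psi'(t_1)<2\Lambda$ and $Q(u_2)-Q(u_1)>2B$. The top group and the group at $u_1$ are both large, and the latter has value at most $Q(u_1)+B+o(1)$. If it were the top group, it would contain $\lceil nu_2\rceil$, which contradicts \eqref{e:top}.

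In every case there is $\eta>0$ such that, almost surely, $\hat K_\eta\ge2$ for all large $n$. The pair is therefore not safe. \qed

\end{document}
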